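\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Randomly Supported Independence:\\ a Sharp Threshold without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random points of $[q]^n$ are needed to support a $k$-wise independent distribution, a problem introduced by Austrin and H{\aa}stad. For fixed $q$ and $k$ there is a sharp threshold at twice the number of linear constraints. For pairwise independent bits, it lies at $n^2$ points.

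The same holds for positive cubature formulas with random nodes, relative to general product measures, which may be discrete, asymmetric or heavy-tailed.

The proof builds on Mendelson's small-ball method. Above the threshold it shows that every centred polynomial of degree at most $k$ is substantially negative on a fixed proportion of the sample.
\end{abstract}

\section{Introduction} \label{sec:intro}
This article asks when a random sample can be reweighted so that it reproduces, exactly, the low-order statistics of the measure from which it was drawn.

The basic instance is the following. Let $\mu$ be a probability measure on $[q]=\{1,\dots,q\}$ that charges every point. A distribution on $[q]^n$ is {\it $k$-wise independent} if any $k$ of its coordinates have the law $\mu^k$. Draw $X_1,\dots,X_N$ independently from $\mu^n$. How large must $N$ be for some $k$-wise independent distribution to be supported in $\{X_1,\dots,X_N\}$?

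The question comes from Complexity Theory, where the sample is the set of inputs accepted by a random predicate. Whether that set supports such a distribution governs the hardness of approximating, and of refuting, the associated constraint satisfaction problem \cite{AM,AH2,AOW,KMOW}. In Numerical Analysis one meets the same question when looking for a positive cubature formula with Monte Carlo nodes \cite{HLO,HOL}.

\vskip0.4cm
The first bounds are due to Austrin and H{\aa}stad. Here and below, `with high probability' means with probability tending to $1$ as $n\to\infty$.

\begin{Theorem} \label{thm:AH} \cite{AH}
For every $\mu$ and $k\geq2$ there are constants $c_1,c_2>0$ with the following property. With high probability, the sample supports a $k$-wise independent distribution if $N\geq c_2n^k\log n$, and does not if $N\leq c_1n^k$. When $k=2$ the logarithm may be omitted.
\end{Theorem}

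\subsection{What Theorem \ref{thm:AH} leaves open}
A $k$-wise independent distribution is specified by
\begin{equation} \label{eq:D}
D=\sum_{j=1}^k\binom{n}{j}(q-1)^j
\end{equation}
linear constraints, so it is natural to measure $N$ in units of $D$.

\begin{description}
\item{1.} {\bf The upper bound.} The logarithm can be removed. Hayakawa, Lyons and Oberhauser \cite{HLO} bound the number of points by the dimension divided by a half-space depth, and hypercontractivity bounds that depth from below \cite{HOL}. This gives $N\leq CD$, but the constant depends on $\mu$ and grows exponentially with $k$. To our knowledge it is the best estimate available.

\item{2.} {\bf The lower bound.} For points in general position, a theorem of Wagner and Welzl \cite{WW} shows that about $2D$ points are necessary. That does not settle the discrete problem, in which degenerate solutions exist: a Hadamard matrix yields $n$ pairwise independent bits on only $n+1$ points.

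\item{3.} {\bf The transition.} These estimates do not show that the ratio $N/D$ has a critical value, let alone how it depends on $k$ and $\mu$.
\end{description}

\subsubsection*{Why twice the dimension?}
Let $Y_1,\dots,Y_N$ be independent copies of a {\it symmetric} random vector with a density in $\R^D$. Wendel \cite{Wen} proved that their convex hull contains the origin with probability
$$
p(N,D)=Pr\left({\rm Bin}(N-1,1/2)\geq D\right),
$$
which passes from near $0$ to near $1$ at $N=2D$. His proof is a count of sign patterns, and symmetry is essential to it. In our problem the random vector lists the values of all the monomials of degree at most $k$. It is not symmetric, its roughly $n^k$ coordinates are functions of just $n$ variables, and some of its marginals are very skewed. Nevertheless, the threshold is the same.

\begin{Theorem} \label{thm:indep}
Fix $\mu$, $k\geq2$ and $0<\eps<1$, and let $D$ be as in \eqref{eq:D}. With high probability, the sample supports a $k$-wise independent distribution if $N\geq(2+\eps)D$, and does not if $N\leq(2-\eps)D$.
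\end{Theorem}

This is a special case of Theorem \ref{thm:main} below.

\section{Towards a sharp threshold} \label{sec:towards}
Let $(\Omega,\mu)$ be any probability space. Fix $k\geq2$ and orthonormal functions $\chi_0=1,\chi_1,\dots,\chi_r$ that belong to $L_4(\mu)$. Constants denoted by $c$ or $C$ may depend on these data, but never on $n$.

A {\it word} is a set $A$ of pairs $(j,a)\in[n]\times[r]$ whose first entries are distinct. These first entries form its support, $\supp A$. For $x\in\Omega^n$ put
$$
\chi_A(x)=\prod_{(j,a)\in A}\chi_a(x_j), \qquad \cP={\rm span}\{\chi_A : 1\leq|A|\leq k\}.
$$
The $\chi_A$ are orthonormal in $L_2(\mu^n)$, whose norm and inner product are written $\|\cdot\|$ and $\inr{\cdot,\cdot}$. The coefficients of $f$ are denoted by $\hat f(A)$. Every $f\in\cP$ has mean zero.

By hypercontractivity (see \cite[Section 3]{MOO}) there is a constant $K\geq1$ such that $\|f\|_{L_4}\leq K\|f\|$ for all $f\in\cP+\R$. Set $\kappa=1/(2K^2)$ and $t_-=\max\{-t,0\}$. H\"older's inequality gives two small-ball estimates:
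\begin{equation} \label{eq:sb}
\E f_-\geq\kappa\|f\| \ \ \mbox{for } f\in\cP, \qquad Pr(f\neq0)\geq K^{-4} \ \ \mbox{for } 0\neq f\in\cP+\R.
\end{equation}

\subsection{A one-sided version space}
Let $L\subset\cP$ be a subspace of dimension $D$ and let $X,X_1,X_2,\dots$ be independent with law $\mu^n$.

\begin{Definition}
The sample $(X_i)_{i=1}^N$ carries a cubature formula for $L$ if there are $w_i\geq0$ with $\sum_iw_i=1$ and $\sum_iw_if(X_i)=0$ for every $f\in L$.
\end{Definition}

Define $\psi(x)\in L$ by $\inr{f,\psi(x)}=f(x)$ for $f\in L$, and write $\psi_i=\psi(X_i)$. A cubature formula exists exactly when $0\in{\rm conv}(\psi_1,\dots,\psi_N)$. By separation, this happens exactly when no $f\in L$ is strictly positive on the whole sample.

One is thus led to the cone of functions in $L$ that are nonnegative on the sample. It is a one-sided relative of the version space, which consists of the functions that vanish there. Mendelson \cite{Men} controls the version space without any upper estimate on empirical norms. He counts the sample points at which a function is large, and replaces that count by a bounded Lipschitz statistic (see also \cite{KM}). The next lemma is the argument of \cite[Theorem 5.4]{Men}, written for a linear class. We use $P_N$ for the empirical mean.

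\begin{Lemma} \label{lem:men}
Let $u:\R\to[0,1]$ be $1$-Lipschitz with $u(0)=0$, and let $R,t>0$. With probability at least $1-e^{-2t^2N}$,
$$
\sup_{f\in L,\ \|f\|\leq R}|P_Nu(f)-\E u(f)|\leq4R\sqrt{D/N}+t.
$$
\end{Lemma}

\proof Let $\sigma_i$ be independent random signs. By symmetrization and contraction \cite{LT}, the supremum has mean at most $4RN^{-1}\E\|\sum_i\sigma_i\psi_i\|$. This is at most $4R\sqrt{D/N}$ because $\E\|\psi(X)\|^2=D$. One sample point affects the supremum by at most $1/N$, so the bounded differences inequality applies.
\endproof

Our statistic is $\phi(t)=\min\{t_-,1\}$. As $2y-y^2\leq\min\{2y,1\}$,
\begin{equation} \label{eq:phi}
\phi(t)\geq2\lambda t_--\lambda^2t^2 \qquad \mbox{for all } t\in\R \mbox{ and } 0<\lambda\leq1/2.
\end{equation}
With $\lambda=\kappa$, \eqref{eq:sb} gives $\E\phi(f)\geq\kappa^2$ when $\|f\|=1$. Lemma \ref{lem:men} with $t=\kappa^2/4$ therefore recovers the correct order of magnitude.

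\begin{Corollary} \label{cor:crude}
Let $c_0=\kappa^4/256$. If $W\subset\cP$ is a subspace with $\dim W\leq c_0m$, then with probability at least $1-e^{-\kappa^4m/8}$, every nonzero $f\in W$ is negative at one of $X_1,\dots,X_m$.
\end{Corollary}

\subsection{Two components of a polynomial}
Corollary \ref{cor:crude} treats every direction as if it were the most skewed one. In fact, the non-gaussian behaviour of a polynomial is confined to a component that ranges over a very small set.

Given $f\in\cP$ and $1\leq\ell\leq k-1$, let $M_\ell(f)$ be the matrix with entries $\hat f(P\cup B)$, whose rows are the words $P$ of size $k-\ell$ and whose columns are the words $B$ of size $\ell$. Throughout, $\hat f(P\cup B)$ is read as $0$ when the supports of $P$ and $B$ meet. Let $f^{<k}$ be the part of $f$ that involves words of size less than $k$, and define the norm
$$
\|f\|_*=\|f^{<k}\|+\max_{1\leq\ell\leq k-1}\|M_\ell(f)\|_{\rm op}.
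$$
A polynomial that is small in this norm is almost gaussian. It is also almost independent of {\it every} polynomial in $\cP$ that is orthogonal to it.

\begin{Lemma} \label{lem:clt}
If $s,g\in\cP$ and $\|s\|,\|g\|\leq R$, then
$$
\left|\E e^{\ii(s+g)}-e^{-\|g\|^2/2}\,\E e^{\ii s}\right|\leq C(R)\left(\|g\|_*+|\inr{s,g}|\right).
$$
\end{Lemma}

\begin{Lemma} \label{lem:dec}
Assume that $D/n^{k-1}\to\infty$. There are $\eta=\eta_n\to0$ and subsets $\cS$ of the unit ball of $L$, with $\log|\cS|=o(D)$, for which the following holds for large $n$. Every $f\in L$ of norm one is of the form $s+g+h$, where $s\in\cS$, $\|h\|\leq\eta$ and $g$ belongs to
$$
\cG(s)=\left\{g\in L : \|g\|\leq1,\ \|g\|_*\leq\eta,\ |\inr{s,g}|\leq\eta,\ \|s\|+\|g\|\geq1/2\right\}.
$$
\end{Lemma}

Both lemmas are proved in Section \ref{sec:add}, and both have precedents. Central limit theorems governed by contractions of the coefficients appear in \cite{NP,NPR,DS}, and asymptotic independence for gaussian chaoses in \cite{NR}. The proof of Lemma \ref{lem:dec} is an energy increment argument of the kind used for regularity lemmas. For quadratic features, the device of keeping a low-rank component and replacing the rest by a gaussian has been used for random feature models \cite{WHLFM} and for ellipsoid fitting \cite{MW}, the latter following \cite{BM}.

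\section{The main result} \label{sec:main}
The lemmas suggest why the threshold should be at $2D$. The set $\cS$ is small enough for a union bound, so $s$ may be regarded as fixed, and then $g$ may be replaced by a gaussian linear form. Wendel's threshold applies to gaussian forms. Adding $s$ cannot help in keeping the values positive, since it acts as an independent, {\it centred} noise.

\begin{Theorem} \label{thm:main}
For every $0<\eps<1$ there is $c>0$, depending only on $\eps$, $k$, $\mu$ and $\chi_1,\dots,\chi_r$, with the following property. Let $L=L_n\subset\cP$ be subspaces whose dimensions satisfy $D/(n^{k-1}\log^2n)\to\infty$.
\begin{description}
\item{1.} If $N\geq(2+\eps)D$ and $n$ is large, then with probability at least $1-e^{-cN}$,
\begin{equation} \label{eq:count}
\left|\left\{i\leq N : f(X_i)\leq-c\|f\|\right\}\right|\geq cN \qquad\mbox{for every } f\in L.
\end{equation}
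In particular, the sample carries a cubature formula for $L$.
\item{2.} If $N\leq(2-\eps)D$, then with high probability the sample carries no cubature formula for $L$.
\end{description}
\end{Theorem}

By \eqref{eq:count}, a formula still exists after an adversary has removed fewer than $cN$ points. The count also controls the weights.

\begin{Corollary} \label{cor:weights}
In the first case of Theorem \ref{thm:main}, with high probability there is a cubature formula whose weights satisfy $\max_iw_i\leq(1+c^{-2})\min_iw_i$.
\end{Corollary}

\subsection{Is the assumption on the dimension needed?}
It is, up to the logarithmic factor, which is used only in the second part. On the uniform cube $\{-1,1\}^n$, let $L$ consist of the functions $(1+x_1)h(x_2,\dots,x_n)$, where $h$ is centred and has degree at most $k-1$. Then $D$ is of order $n^{k-1}$. A single point with $x_1=-1$ is a cubature formula, so the second part fails. Only about half of the sample can contribute to \eqref{eq:count}, so by Theorem \ref{thm:WW} below the first part fails at $N=3D$.

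\section{Some Examples} \label{sec:examples}
\subsection{Limited independence and random predicates}
Take $\Omega=[q]$, let $\chi_0,\dots,\chi_{q-1}$ be an orthonormal basis of $L_2(\mu)$ and put $L=\cP$. A distribution is $k$-wise independent if and only if it gives mean zero to every $\chi_A$ with $1\leq|A|\leq k$. Hence Theorem \ref{thm:indep} follows from Theorem \ref{thm:main}.

Now choose a predicate on $n$ bits uniformly among those that accept $N$ inputs. When $N$ is polynomial in $n$, an independent sample has no repetitions with high probability, so Theorem \ref{thm:indep} applies to the accepted set.

Under the Unique Games Conjecture, a predicate that supports a balanced pairwise independent distribution is approximation resistant \cite{AM}, and the same condition characterizes the predicates that are {\it useless} in the sense of \cite{AH2}. On that conjecture, a random predicate is therefore approximation resistant once $N\geq(1+\eps)n^2$, and $n^2$ is the sharp threshold for uselessness.

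For an unconditional consequence, let $t$ be the least order of balanced independence that the predicate fails to support. When $t\geq3$, constant-degree sum-of-squares proofs need $v^{t/2}$ constraints, up to logarithmic factors, to refute a random instance on $v$ variables, and that many suffice \cite{AOW,KMOW}. Theorem \ref{thm:indep} shows that $t=k+1$ with high probability whenever
$$
(2+\eps)\frac{n^k}{k!}\leq N\leq(2-\eps)\frac{n^{k+1}}{(k+1)!}.
$$

\subsection{Cubature with random nodes}
Let $\mu$ be a probability measure on $\R$ with infinite support and $4k$ finite moments, and let $\chi_0,\dots,\chi_k$ be its orthonormal polynomials. Take $L$ to be the centred polynomials of total degree at most $k$. Then a sample from $\mu^n$ starts to carry a positive cubature formula of degree $k$ at $N=(2+o(1))\binom{n+k}{k}$. For fixed degree and large dimension, this replaces the constant of \cite{HOL} by $2$.

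Next, let $\mu$ be the standard gaussian measure and let $L$ be the traceless quadratic forms, so that $D=n(n+1)/2-1$. A cubature formula is then a choice of weights that makes $\sum_iw_iX_i\otimes X_i$ a multiple of the identity. Thus $n^2$ is the sharp threshold for independent uniform unit vectors $u_i\in\R^n$ to admit a decomposition $I=\sum_ic_iu_i\otimes u_i$ with $c_i\geq0$.

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}
We use two known comparison theorems. The first is Gordon's min-max inequality \cite{Gor}, in the form given in \cite[Theorem 3]{TOH}.

\begin{Theorem} \label{thm:gordon}
Let $G\in\R^{N\times D}$, $\gamma\in\R^N$ and $Z\in\R^D$ have independent standard gaussian entries. Let $T\subset\R^D$ and $U\subset\R^N$ be compact and let $b$ be continuous on $U$. For every $t\in\R$,
\begin{align*}
&Pr\Bigl(\min_{g\in T}\max_{u\in U}\,\{\inr{u,Gg}+b(u)\}<t\Bigr)\\
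&\qquad\leq2Pr\Bigl(\min_{g\in T}\max_{u\in U}\,\{\|g\|\inr{\gamma,u}+\|u\|\inr{Z,g}+b(u)\}\leq t\Bigr).
\end{align*}
\end{Theorem}

\begin{Theorem} \label{thm:WW} \cite{WW}
The probability that the origin is an interior point of the convex hull of $N$ independent, identically distributed random vectors in $\R^D$ is at most $p(N,D)$.
\end{Theorem}

Theorem \ref{thm:WW} is proved in \cite{WW} for distributions with a density. The general case follows by adding a small gaussian perturbation and using Fatou's lemma, because the condition defines an open set of configurations.

\subsection{Above the threshold}
Let $N\geq(2+\eps)D$, and let $\cS$ and $\cG(s)$ be as in Lemma \ref{lem:dec}. Discard any $s$ for which $\cG(s)$ is empty. Let $Z,Z_1,\dots,Z_N$ be standard gaussian vectors in $L$, independent of each other and of the sample. We begin with the model in which $g(X_i)$ has been replaced by $\inr{g,Z_i}$.

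\begin{Lemma} \label{lem:gauss}
There is $0<c_1<1$, depending only on $\eps$ and $K$, such that for large $n$ and every $s\in\cS$,
$$
\E\min_{g\in\cG(s)}\sum_{i=1}^N\phi\bigl(s(X_i)+\inr{g,Z_i}\bigr)\geq c_1N.
$$
\end{Lemma}

\proof Write $y_i(g)=s(X_i)+\inr{g,Z_i}$ and note that
$$
\sum_iy_i(g)_-=\max_{u\in[0,1]^N}\Bigl(-\sum_iu_iy_i(g)\Bigr).
$$
Condition on the sample and apply Theorem \ref{thm:gordon}, taking the rows of $G$ to be $-Z_i$. The expression in its second probability is at least
$$
F(g,u)=\|g\|\bigl(\inr{\gamma,u}-\|u\|\,\|Z\|\bigr)-\sum_iu_is(X_i).
$$
Put $\theta=(2+\eps)^{-1/2}$, so that $\|Z\|\leq(\theta+o(1))\sqrt N$ with high probability. For $M>0$ let $v(t)=\min\{\max\{t,0\}/M,1\}$ and
$$
\tau=\E\gamma_1v(\gamma_1)-\theta\left(\E v(\gamma_1)^2\right)^{1/2}.
$$
As $M\to\infty$, $M\tau$ tends to $1/2-\theta/\sqrt2$, which is positive. This is the one place where the constant $2$ matters. Fix $M=M(\eps)$ with $\tau>0$, and note that $\tau\leq1$.

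We test two vectors, neither of which depends on $g$. Let $u'_i=v(\gamma_i)$, and let $u''_i$ be the indicator of $\{s(X_i)<0\}$. The sums $\sum_iu'_is(X_i)$ and $\inr{\gamma,u''}$ are centred and have variance at most $N$. By Chebyshev's inequality and \eqref{eq:sb}, with high probability, for all $\|g\|\leq1$,
$$
\frac{F(g,u')}{N}\geq\tau\|g\|-o(1), \qquad \frac{F(g,u'')}{N}\geq\kappa\|s\|-\|g\|-o(1).
$$
The error terms and the probabilities are uniform in $s$. Let $g\in\cG(s)$. If $\|g\|\geq\kappa/8$ we use the first bound. Otherwise $\|s\|\geq7/16$, and the second bound is at least $\kappa/4-o(1)$. Hence, with $a=\tau\kappa/10$, Theorem \ref{thm:gordon} shows that with high probability $\sum_iy_i(g)_-\geq aN$ for every $g\in\cG(s)$.

With high probability we also have $\|G\|_{\rm op}\leq3\sqrt N$ and, since $\E s^4\leq K^4$, $\sum_is(X_i)^2\leq4N$. Then $\sum_iy_i(g)^2\leq25N$. Inequality \eqref{eq:phi} with $\lambda=a/25$ gives $\sum_i\phi(y_i(g))\geq a^2N/25$ for every $g\in\cG(s)$. As $\phi\geq0$, we may take $c_1=a^2/50$.
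\endproof

Set $\rho=c_1/20$. For each $s\in\cS$ choose a $\rho$-net $\cN(s)\subset\cG(s)$ of cardinality at most $(3/\rho)^D$, and put
$$
H_s=\min_{g\in\cN(s)}\sum_{i=1}^N\phi\bigl(s(X_i)+g(X_i)\bigr), \qquad
H'_s=\min_{g\in\cN(s)}\sum_{i=1}^N\phi\bigl(s(X_i)+\inr{g,Z_i}\bigr).
$$
We compare the two by Lindeberg's method. The use of polynomial approximation to reduce a soft minimum to finitely many marginals is an idea of Montanari and Saeed \cite{MS}. Since $\phi$ is bounded, it requires no tail estimates here.

\begin{Lemma} \label{lem:swap}
$\max_{s\in\cS}|\E H_s-\E H'_s|=o(N)$.
\end{Lemma}

\proof We first claim that for every fixed $m$ and every bounded continuous $\Psi:\R^{m+1}\to\R$,
\begin{equation} \label{eq:joint}
\E\Psi\bigl(s(X),g_1(X),\dots,g_m(X)\bigr)-\E\Psi\bigl(s(X),\inr{g_1,Z},\dots,\inr{g_m,Z}\bigr)\to0,
\end{equation}
uniformly in $s\in\cS$ and $g_1,\dots,g_m\in\cG(s)$. Indeed, take any sequence of such choices. Both random vectors have bounded second moments, so every subsequence has a further subsequence along which both converge in law. Lemma \ref{lem:clt}, applied to $t_0s$ and $\sum_lt_lg_l$, shows that the two limits have the same characteristic function. This proves \eqref{eq:joint}.

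Fix $\beta>0$. For real numbers $(a_g)_{g\in\cN(s)}$, the soft minimum $-\beta^{-1}\log\sum_ge^{-\beta a_g}$ is within $\beta^{-1}N\log(3/\rho)$ of $\min_ga_g$. Replace the minima in $H_s$ and $H'_s$ by soft minima, and pass from one to the other by exchanging $g(X_i)$ for $\inr{g,Z_i}$, one index $i$ at a time. Conditionally on the variables with the other indices, one exchange alters the expectation by
\begin{equation} \label{eq:one-swap}
\frac1\beta\left|\E\log\int e^{-\beta\phi(s(X)+g(X))}d\pi(g)-\E\log\int e^{-\beta\phi(s(X)+\inr{g,Z})}d\pi(g)\right|,
\end{equation}
where $\pi$ is a probability measure on $\cN(s)$ determined by the conditioning.

Both integrals lie in $[e^{-\beta},1]$. Choose a polynomial, depending only on $\beta$, that is within $1$ of the logarithm on this interval. The expected $m$-th powers of the two integrals differ by a $\pi^m$-average of differences \eqref{eq:joint}, with
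$$
\Psi(y_0,\dots,y_m)=\prod_{l=1}^me^{-\beta\phi(y_0+y_l)}.
$$
So \eqref{eq:one-swap} is at most $(2+o(1))/\beta$, uniformly in $s$ and $\pi$. Summing over $i$,
$$
\limsup_{n\to\infty}\ \max_{s\in\cS}\frac{|\E H_s-\E H'_s|}{N}\leq\frac{2+2\log(3/\rho)}{\beta},
$$
and $\beta$ is arbitrary.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}, part 1.} By the last two lemmas, $\E H_s\geq19\rho N$ for large $n$ and all $s\in\cS$. One sample point affects $H_s$ by at most $1$. Thus, with probability at least $1-|\cS|e^{-2\rho^2N}$,
$$
H_s\geq18\rho N \qquad\mbox{for every } s\in\cS.
$$
Next, apply Lemma \ref{lem:men} to the function $\min\{|\cdot|,1\}$, with $R=2\rho$ and $t=\rho$. With probability at least $1-e^{-2\rho^2N}$,
\begin{equation} \label{eq:osc}
P_N\min\{|h|,1\}\leq2\rho+8\rho+\rho=11\rho \qquad\mbox{for all } h\in L \mbox{ with } \|h\|\leq2\rho.
\end{equation}
Since $\log|\cS|=o(N)$, both events hold with probability at least $1-e^{-\rho^2N}$ for large $n$.

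Let $f\in L$ have norm one. Once $\eta\leq\rho$, we may write $f=s+g+h$ with $s\in\cS$, $g\in\cN(s)$ and $\|h\|\leq2\rho$. Then
$$
P_N\phi(f)\geq P_N\phi(s+g)-P_N\min\{|h|,1\}\geq7\rho.
$$
We have $\phi\leq1$ everywhere and $\phi(t)\leq\rho$ for $t>-\rho$. Therefore $f(X_i)\leq-\rho$ for at least $6\rho N$ indices, and \eqref{eq:count} holds with $c=\rho^2$.
\endproof

\subsection{Below the threshold}
Theorem \ref{thm:WW} keeps the origin out of the interior of the convex hull, and the task is to keep it off the boundary. We will show that the cone of solutions has a much smaller dimension than the number of points it uses. Deleting a few random points then destroys it.

We need the following estimate, proved in Section \ref{sec:add}. On the Boolean cube, bounds of this kind underlie the study of linear independence of random tensors \cite{ASW,BV}; see \cite{Luh} for recent work on that problem.

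\begin{Lemma} \label{lem:vanish}
There is a constant $c_2>0$ such that for every subspace $W\subset\cP$,
$$
Pr\bigl(f(X)=0 \mbox{ for all } f\in W\bigr)\leq\exp\left(-c_2\dim W/n^{k-1}\right).
$$
\end{Lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}, part 2.} By monotonicity, assume that $N=\lfloor(2-\eps)D\rfloor$. Put $m=\lfloor\eps D/3\rfloor$ and $N_1=N+m$, and draw $N_1$ points. For $T\subset[N_1]$ let
$$
{\cal C}(T)=\Bigl\{w\in[0,\infty)^{N_1} : w_i=0 \mbox{ for } i\notin T,\ \ \sum_iw_i\psi_i=0\Bigr\}.
$$
Let $d(T)$ be the dimension of the span of ${\cal C}(T)$, and let $S(T)$ be the union of the supports of its elements. The points indexed by $T$ carry a cubature formula if and only if $d(T)\geq1$. Write $\rank S$ for the rank of $(\psi_i)_{i\in S}$. Then
\begin{equation} \label{eq:dT}
d(T)\leq|S(T)|-\rank S(T).
\end{equation}
Call a set $S$ {\it deficient} if $\rank S\leq D-c_0m$, with $c_0$ from Corollary \ref{cor:crude}.

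\vskip0.3cm
\noindent{\it Step 1: with high probability, $S([N_1])$ is deficient.} Condition on a sample for which it is not. The space $W$ of functions in $L$ that vanish at $X_i$ for all $i\in S([N_1])$ then has dimension less than $c_0m$. If $f\in L$ is nonnegative at all $N_1$ points, then $f\in W$, because $\sum_iw_if(X_i)=0$ for every $w\in{\cal C}([N_1])$.

Draw $m$ further points. By Corollary \ref{cor:crude}, with conditional probability at least $1/2$ for large $n$, no nonzero $f\in L$ is nonnegative at all $N_1+m$ points. In that case the origin is interior to the convex hull of $\psi_1,\dots,\psi_{N_1+m}$. By Theorem \ref{thm:WW}, the probability that $S([N_1])$ is not deficient is at most $2p(N_1+m,D)$. This tends to zero, as $N_1+m\leq(2-\eps/3)D$.

\vskip0.3cm
\noindent{\it Step 2: deficient sets have few linear relations.} Let $\Lambda=c_2c_0m/n^{k-1}$. Since $N_1\leq2D\leq Cn^k$, the assumption on $D$ gives $\Lambda/\log^2N_1\to\infty$. We claim that with high probability,
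\begin{equation} \label{eq:corank}
|S|-\rank S\leq\frac{3\log N_1}{\Lambda}\,|S| \qquad\mbox{for every deficient } S\subset[N_1].
\end{equation}
Suppose that a set $S$ of size $l$ violates \eqref{eq:corank}, and let $B\subset S$ index a basis of its span. Then $B$ is deficient, $|S\setminus B|>3l\log N_1/\Lambda$, and every $\psi_i$ with $i\in S\setminus B$ lies in the span of $(\psi_j)_{j\in B}$.

Fix a pair $B\subset S$ of these sizes and condition on the points indexed by $B$. If $B$ is deficient, Lemma \ref{lem:vanish} applies to the orthogonal complement of their span in $L$. It bounds the probability of the event just described by $e^{-\Lambda|S\setminus B|}\leq N_1^{-3l}$. There are at most $N_1^{2l}$ pairs with $|S|=l$. Hence \eqref{eq:corank} fails with probability at most $\sum_{l\geq1}N_1^{-l}\to0$.

\vskip0.3cm
\noindent{\it Step 3: deletion.} Fix a sample that satisfies the conclusions of both steps. Every $S(T)$ is contained in $S([N_1])$ and so is deficient. By \eqref{eq:dT} and \eqref{eq:corank},
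$$
|S(T)|\geq\frac{\Lambda}{3\log N_1}\,d(T) \qquad\mbox{for every } T\subset[N_1].
$$
Let $T_0=[N_1]$, and obtain $T_{j+1}$ by removing a uniformly chosen element of $T_j$. A removal never increases $d$, and removing an element of $S(T_j)$ lowers it by at least one. Therefore
$$
\E\bigl(d(T_{j+1})\,|\,T_j\bigr)\leq d(T_j)-\frac{|S(T_j)|}{N_1}\leq d(T_j)\exp\left(-\frac{\Lambda}{3N_1\log N_1}\right).
$$
For large $n$ we have $m/N_1\geq\eps/7$, and so
$$
Pr\bigl(d(T_m)\geq1\bigr)\leq N_1\exp\left(-\frac{\eps\Lambda}{21\log N_1}\right)\to0.
$$
Finally, $T_m$ has $N$ elements and is independent of the sample. Unconditionally, the points it indexes are thus an independent sample of size $N$, and with high probability they carry no cubature formula.
\endproof

\section{Additional proofs} \label{sec:add}

\subsection{Proof of Lemma \ref{lem:clt}}
Removing $g^{<k}$ from $g$ changes each side of the inequality by at most a constant, depending on $R$, times $\|g\|_*$. So assume that $g$ involves only words of size $k$.

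Let $\Delta_jf$ be the part of $f$ that involves words whose support contains $j$. Then $f-\Delta_jf$ does not depend on $x_j$, and $\Delta_jf$ integrates to zero in $x_j$. Also,
\begin{equation} \label{eq:inf}
\sum_j\Delta_jg=kg, \qquad \sum_j\|\Delta_jf\|^2\leq k\|f\|^2, \qquad \|\Delta_jg\|^2\leq r\|g\|_*^2.
\end{equation}
The last bound holds because $\|\Delta_jg\|^2$ is the sum of the squared norms of $r$ columns of $M_1(g)$.

For $0\leq t\leq1$ put $F=s+tg$ and $\Phi(t)=\E e^{\ii F}$. We have $\E\,\Delta_jg\,e^{\ii(F-\Delta_jF)}=0$ and $|e^{-\ii y}-1+\ii y|\leq y^2/2$. Hence
$$
\left|\E\,\Delta_jg\,e^{\ii F}-\ii\,\E\,\Delta_jg\,\Delta_jF\,e^{\ii F}\right|\leq\frac12\E|\Delta_jg|(\Delta_jF)^2\leq\frac{K^2}{2}\|\Delta_jg\|\,\|\Delta_jF\|^2.
$$
Set $\Gamma=k^{-1}\sum_j\Delta_jg\,\Delta_jF$. Summing over $j$ and using \eqref{eq:inf},
\begin{equation} \label{eq:ode}
\left|\Phi'(t)+\E\,\Gamma e^{\ii F}\right|\leq C\|g\|_*\|F\|^2.
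\end{equation}
The mean of $\Gamma$ is $\inr{g,F}=\inr{g,s}+t\|g\|^2$. We claim that
\begin{equation} \label{eq:var}
{\rm Var}\,\Gamma\leq C\|g\|_*^2\|F\|^2.
\end{equation}

For words $P$ and $Q$, let $\omega_{P,Q}$ be the function obtained from $\chi_P\chi_Q$ by centring the factor $\chi_a(x_j)\chi_b(x_j)$ at each $j\in\supp P\cap\supp Q$. That factor has mean $1$ if $a=b$ and mean $0$ otherwise. Hence, for any two words,
$$
\chi_A\chi_{A'}=\sum_{B\subset A\cap A'}\omega_{A\setminus B,\,A'\setminus B}.
$$
It follows that $\Gamma=\sum_{P,Q}c_{P,Q}\,\omega_{P,Q}$, where, with $\ell=k-|P|$,
$$
c_{P,Q}=\frac{\ell+|\supp P\cap\supp Q|}{k}\sum_{|B|=\ell}\hat g(P\cup B)\hat F(Q\cup B).
$$
The fraction in front is at most $1$.

The function $\omega_{P,Q}$ is a product of independent centred factors, one for each element of $\supp P\cup\supp Q$. Two such functions are orthogonal unless these unions coincide. Each union arises from at most $C$ pairs, and $\|\omega_{P,Q}\|\leq C$ because the $\chi_a$ are in $L_4$. Thus
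$$
{\rm Var}\,\Gamma\leq C\sum_{(P,Q)\neq(\emptyset,\emptyset)}c_{P,Q}^2.
$$
We split the sum according to $\ell$.
\begin{description}
\item{$\bullet$} If $\ell=k$ then $P=\emptyset$. As $F$ has degree at most $k$, $c_{P,Q}=0$ unless $Q=\emptyset$. There is no contribution.
\item{$\bullet$} If $1\leq\ell\leq k-1$, then for each $Q$,
$$
\sum_{|P|=k-\ell}c_{P,Q}^2\leq\|M_\ell(g)\|_{\rm op}^2\sum_{|B|=\ell}\hat F(Q\cup B)^2.
$$
The sum over $Q$ is at most $2^k\|g\|_*^2\|F\|^2$.
\item{$\bullet$} If $\ell=0$, only pairs whose supports meet contribute. By \eqref{eq:inf} they give at most $\sum_j\|\Delta_jg\|^2\|\Delta_jF\|^2\leq kr\|g\|_*^2\|F\|^2$.
\end{description}
This proves \eqref{eq:var}. Together with \eqref{eq:ode} it gives
$$
\left|\Phi'(t)+t\|g\|^2\Phi(t)\right|\leq C(R)\left(\|g\|_*+|\inr{s,g}|\right).
$$
The lemma now follows from the identity
$$
\Phi(1)-e^{-\|g\|^2/2}\Phi(0)=\int_0^1e^{-(1-t^2)\|g\|^2/2}\left(\Phi'(t)+t\|g\|^2\Phi(t)\right)dt.
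$$
\endproof

\subsection{Proof of Lemma \ref{lem:dec}}
We first show that a standard gaussian vector $Z$ in $L$ satisfies
\begin{equation} \label{eq:width}
\E\|Z\|_*\leq Cn^{(k-1)/2}.
\end{equation}
By Jensen's inequality it is enough to treat $L=\cP$. There are at most $Cn^{k-1}$ words of size less than $k$, which bounds $\E\|Z^{<k}\|$. For unit vectors $u$ and $v$, the gaussian variable $\inr{u,M_\ell(Z)v}$ has variance
$$
\sum_{|A|=k}\Bigl(\sum_{B\subset A,\ |B|=\ell}u_{A\setminus B}\,v_B\Bigr)^2\leq2^k.
$$
The matrix has at most $(nr)^{k-1}$ rows and columns. Taking the maximum over $1/4$-nets of the two spheres gives \eqref{eq:width}.

Let $f\in L$ have norm one. Let $g_j$ be the nearest point to $f$ in the convex set $B_j=\{g\in L:\|g\|_*\leq2^{-j}\}$, and put $s_j=f-g_j$. Then
\begin{equation} \label{eq:proj}
\inr{s_j,y}\leq\inr{s_j,g_j} \qquad\mbox{for every } y\in B_j.
\end{equation}
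The choice $y=0$ gives $\inr{s_j,g_j}\geq0$, and so $\|s_j\|,\|g_j\|\leq1$. The choice $y=2g_{j+1}$ gives
$$
\|s_{j+1}\|^2\geq\|s_j\|^2+2\inr{s_j,g_j-g_{j+1}}\geq\|s_j\|^2+\inr{s_j,g_j}.
$$
Thus, for any integer $J\geq2$, there is $J\leq j<2J$ with $0\leq\inr{s_j,g_j}\leq1/J$. By \eqref{eq:proj}, this $s_j$ belongs to
$$
T=\left\{s\in L : \|s\|\leq1 \mbox{ and } \inr{s,y}\leq4^J\|y\|_* \mbox{ for all } y\in L\right\}.
$$
The set $T$ does not depend on $f$, and $\E\sup_{s\in T}\inr{s,Z}\leq C4^Jn^{(k-1)/2}$ by \eqref{eq:width}. By Sudakov's inequality \cite{LT} it has a $(1/J)$-net $\cS\subset T$ with
$$
\log|\cS|\leq CJ^216^Jn^{k-1}.
$$
Let $J=J_n\to\infty$ so slowly that this is $o(D)$, and set $\eta=2/J$. Choose $s\in\cS$ within $1/J$ of $s_j$, and put $g=g_j$ and $h=s_j-s$. Then $\|h\|\leq\eta$, $\|g\|_*\leq2^{-J}\leq\eta$, $|\inr{s,g}|\leq\eta$ and $\|s\|+\|g\|\geq1-1/J\geq1/2$.
\endproof

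\subsection{Proof of Lemma \ref{lem:vanish}}
Identify a word $A$ with the vector $(A_j)\in\{0,\dots,r\}^n$, where $A_j=0$ off its support. Order words by comparing them at the last coordinate where they differ. The {\it leading word} of $f\neq0$ is the largest $A$ with $\hat f(A)\neq0$.

By elimination, $W$ contains functions with $\dim W$ distinct leading words. Each coordinate lies in the support of at most $Cn^{k-1}$ words of size at most $k$. A greedy selection therefore gives $l\geq c\dim W/n^{k-1}$ functions in $W$ whose leading words have disjoint supports.

Let $f$ be one of them, with leading word $A$. For $0\leq j\leq n$ put
$$
f^{[j]}(x_1,\dots,x_j)=\sum_{B:\ B_i=A_i \ {\rm for\ all}\ i>j}\hat f(B)\prod_{i\leq j}\chi_{B_i}(x_i).
$$
Then $f^{[0]}=\hat f(A)\neq0$ and $f^{[n]}=f$. If $j\notin\supp A$, the maximality of $A$ gives $f^{[j]}=f^{[j-1]}$. If $j\in\supp A$, then as a function of $x_j$, $f^{[j]}$ is a combination of $\chi_0,\dots,\chi_r$ in which $\chi_{A_j}$ has the coefficient $f^{[j-1]}$.

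For $j\in\supp A$, let $I_j=0$ if $f^{[j-1]}\neq0$ and $f^{[j]}=0$ at the point $X$, and let $I_j=1$ otherwise. If $I_j=1$ for all $j\in\supp A$, then $f(X)\neq0$. Define these indicators for all $l$ functions. The supports are disjoint, so each coordinate receives at most one.

By \eqref{eq:sb}, $I_j=1$ with probability at least $K^{-4}$, conditionally on the first $j-1$ coordinates of $X$. Revealing the coordinates in order, we see that the $I_j$ stochastically dominate independent Bernoulli variables of mean $K^{-4}$. Hence all $l$ functions vanish with probability at most $(1-K^{-4k})^l$.
\endproof

\subsection{Proof of Corollary \ref{cor:weights}}
The vector $\psi(X)$ is centred and isotropic, and $\E\|\psi(X)\|^4\leq K^4D^2$. So $\|\sum_i\psi_i\|^2$ has mean $ND\leq N^2/2$ and variance at most $NK^4D^2+2N^2D$. With high probability it is at most $N^2$, and then $\sum_if(X_i)\leq N\|f\|$ for every $f\in L$.

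Let $U=[1,1+c^{-2}]^N$. If \eqref{eq:count} holds as well, then for every $f\in L$,
$$
\min_{w\in U}\sum_iw_if(X_i)=\sum_if(X_i)-c^{-2}\sum_if(X_i)_-\leq0.
$$
Thus the compact convex set $\{\sum_iw_i\psi_i:w\in U\}$ cannot be strictly separated from the origin, and so contains it. It remains to normalize $w$.
\endproof

\section{Concluding Remarks}
No upper bound on $\sup\{P_Nf^2 : f\in L,\ \|f\|=1\}$ was needed. In a net argument such a bound normally carries an estimate from the net to the whole sphere. Here \eqref{eq:osc} does so at a constant scale, in every degree, and this is why four moments of the $\chi_a$ are enough.

\vskip0.4cm
Theorem \ref{thm:main} locates the transition up to $o(D)$. In the symmetric case its width is of order $\sqrt D$, and our argument does not decide whether that persists. We have also kept $k$ fixed. The small-ball constant $\kappa$ decays exponentially in $k$, while the threshold ratio does not depend on $k$ at all, so it is natural to ask how fast $k$ may grow with $n$.

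\vskip0.4cm
Finally, pairwise independence is sufficient for approximation resistance under the Unique Games Conjecture, but it is not necessary. The results above do not identify the density at which a random predicate becomes approximation resistant.

\end{document}
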